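# Alternating Projection Finds a Nearest Pair Under Commuting Marginal Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alternating projection between non-convex sets is ordinarily a local method. This paper identifies a class of design problems for which it is a global one. Each constraint set prescribes a positive-definite marginal, such as the frame operator of a matrix or the norms of its columns. We assume that each set is non-empty and that the matrix algebras defining the marginals commute. The sets need not intersect. For two such sets, over the real or complex field, the unmodified algorithm converges from almost every starting point to a pair at minimal distance. For this class, the theorem answers a question of Tropp, Dhillon, Heath and Strohmer. It covers frames with prescribed frame operator and norms, fusion frames, and the construction of Hermitian matrices with prescribed eigenvalues and sum.**

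**For any number of such sets, under-relaxed averaged projection converges from almost every start to a global least-squares solution. A randomly perturbed version comes within ε of the optimal value from every start in the unit ball. For normalized data, its expected number of steps is polynomial in the dimension, the number of sets, 1/ε and the reciprocal of the smallest prescribed eigenvalue.**

***Index Terms*— Alternating projection, frames, global convergence, Horn's problem, inverse eigenvalue problems, quantum marginals**

## I. Introduction

MANY design problems ask for a matrix with two properties, each of which is easy to enforce alone. Tropp, Dhillon, Heath and Strohmer [1] proposed to build structured tight frames, and to solve inverse eigenvalue problems in general, by passing back and forth to the nearest matrix with one property or the other. The method works well in experiments. Yet its constraint sets are not convex, and even its simplest instance has many fixed points that are not solutions.

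In [1, Sec. VII-B], the authors ask for conditions under which the iterates converge to a pair of points at minimal distance. The most general result they cite, due to Csiszár and Tusnády [2], is applied there to convex sets. What can take the place of convexity?

### A. Contributions

We show that commutativity can. The frame operator of a matrix $X$ records the numbers $\langle X,AX\rangle$ as $A$ runs over all left multiplications. The squared column norms record the same numbers as $A$ runs over the column scalings. We call such records *marginals*. The two families of operators commute, and this is the property that our analysis uses.

Consider non-empty sets defined by commuting, positive-definite marginals. We prove three results, none of which assumes that the sets intersect.

1. For two sets, alternating projection converges from almost every start to a pair at minimal distance (Theorem 2). There is no damping and no genericity assumption on the prescribed data.
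2. For any number of sets, under-relaxed averaged projection converges from almost every start to a global minimizer of the mean squared distance (Theorem 3).
3. With small random perturbations, averaged projection approximates that minimum in polynomially many steps (Theorem 4).

The proofs rest on two further results. Theorem 8 shows that approximate second-order critical points of the mean squared distance are approximately optimal. Theorem 9 shows that almost no orbit of an analytic self-map of a connected manifold converges to an unstable fixed point, *even if the derivative of the map is singular everywhere*. This generality matters because projections lose rank.

### B. Previous Work

Local convergence of non-convex alternating projection has been studied extensively [3]–[5]. The Łojasiewicz inequality also gives convergence to a critical pair in many cases [6], [7]. In particular, Zhu and Li [7] treat tight frames with prescribed norms. These results do not say which critical pair is reached from a distant start.

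When the prescribed marginals are scalar on each block, as for tight frames with prescribed norms, the projections are classical scaling steps. Their global behavior on solvable problems is understood through the work of Tyler [8], Gurvits [9] and Garg *et al.* [10]. For general marginals, Franks [11] and Bürgisser *et al.* [12] gave randomized algorithms with running time polynomial in $1/\varepsilon$. Hirai and Sakabe [13] analyze geodesic gradient descent on unsolvable scaling problems. Thus the existence of efficient algorithms for these problems is not new. However, the steps in [11], [12] are triangular scalings, chosen so that a highest-weight polynomial measures progress. Nearest-point steps are not triangular, and that analysis does not apply to them.

Several other objective functions are known to have no spurious local minima. Examples are the frame potential [14], Frobenius-type objectives for a prescribed frame operator [15], and the fusion frame potential in the solvable case [16]. The common background is the theory of Kirwan [17] and Ness [18] for the squared norm of a moment map. Theorem 8 is a quantitative counterpart for the distance function that projection methods decrease. Its proof borrows the tangent-map criterion of Ressayre [19] and Vergne–Walter [20].

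The use of stable manifolds to exclude saddle points follows Lee *et al.* [21]. Their theorem assumes a non-singular derivative, and the version for alternating minimization in [22] has a corresponding rank hypothesis. The coupling argument behind Theorem 4 is due to Jin *et al.* [23].

### C. Outline

Section II defines marginal constraints and solves their nearness problem. Section III states the algorithms and the convergence theorems. Section IV gives applications, and Section V discusses limitations. The appendices contain the analysis.

## II. Marginal Constraints

### A. Marginals

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $V$ be a finite-dimensional inner-product space over $\mathbb F$. The inner product is conjugate-linear in its first argument. We write $\|\cdot\|$ for the norm of a vector and the spectral norm of a matrix. Gradients and Hessians refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

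A *block algebra* $\mathscr A$ consists of all block-diagonal matrices over $\mathbb F$ with given block sizes. We suppose that it acts on $V$, and that the action respects linear combinations, products, adjoints and the identity. The *marginal* of $x\in V$ is the matrix $\rho(x)\in\mathscr A$ defined by
$$\operatorname{Tr}A\rho(x)=\langle x,Ax\rangle\qquad\text{for all }A\in\mathscr A .$$
It is positive semi-definite, its trace is $\|x\|^2$, and $\rho(Ax)=A\rho(x)A^*$.

### B. Constraint Sets

Let $\mathscr A_1,\dots,\mathscr A_m$ be block algebras acting on $V$, with marginals $\rho_1,\dots,\rho_m$. Given $\sigma_i\in\mathscr A_i$, define
$$\mathscr Y_i=\{y\in V:\rho_i(y)=\sigma_i\}.$$
The following **standing hypotheses** apply throughout.

- (H1) The actions of $\mathscr A_i$ and $\mathscr A_j$ commute whenever $i\ne j$.
- (H2) Each $\sigma_i$ is positive definite, and each $\mathscr Y_i$ is non-empty.

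After a common rescaling, we may assume that $\operatorname{Tr}\sigma_i\le1$, so the compact sets $\mathscr Y_i$ lie in the unit ball. The size of the problem is
$$\Lambda=\max\{2,\ m,\ \dim V,\ \|\sigma_1^{-1}\|,\dots,\|\sigma_m^{-1}\|\}.$$
By (H2), no non-zero matrix in $\mathscr A_i$ acts as zero. Hence these matrices have order at most $\dim V$.

Call $x$ *regular* if every $\rho_i(x)$ is positive definite, and let $\Omega$ be the set of regular points. By (H2), each $\det\rho_i$ is a non-zero real polynomial, so $\Omega$ is open and has full measure.

Each $\mathscr Y_i$ is a real-analytic manifold. Indeed, for $y\in\mathscr Y_i$ and Hermitian $\tau\in\mathscr A_i$, the derivative of $\rho_i$ in the direction $\tau y$ is $\tau\sigma_i+\sigma_i\tau$. Every Hermitian member of $\mathscr A_i$ has this form.

### C. The Nearness Problem

The next result is a form of the known variational formula for the Bures distance [24]. We suppress the index $i$.

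*Proposition 1:* Let $x$ be regular, write $\rho=\rho(x)$, and put
$$T(x)=\rho^{-1/2}\bigl(\rho^{1/2}\sigma\rho^{1/2}\bigr)^{1/2}\rho^{-1/2}.\tag{1}$$
The unique point of $\mathscr Y$ nearest to $x$ is $P(x)=T(x)x$. For every $y\in\mathscr Y$,
$$\|x-y\|^2-\|x-P(x)\|^2=\|T(x)^{-1/2}(y-P(x))\|^2.\tag{2}$$
Moreover,
$$T(x)^2\succeq \frac{1}{\Lambda\|x\|^{2}}\,I.\tag{3}$$

*Proof:* For any $x\in V$, any $y\in\mathscr Y$ and any positive-definite $T\in\mathscr A$,
$$\langle x,Tx\rangle+\operatorname{Tr}T^{-1}\sigma-2\operatorname{Re}\langle x,y\rangle=\|T^{-1/2}(y-Tx)\|^2.\tag{4}$$
The matrix (1) satisfies $T\rho T=\sigma$, so $T(x)x\in\mathscr Y$. Subtract the instance $y=T(x)x$ of (4) from the general instance. Since $\|y\|$ is constant on $\mathscr Y$, this gives (2). Finally, if $v$ is a unit eigenvector of $T(x)$ with eigenvalue $t$, then $t^2v^*\rho v=v^*\sigma v\ge1/\Lambda$. This gives (3). ∎

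The maps $T_i$ and $P_i$ are therefore real analytic on $\Omega$.

## III. Global Convergence

### A. Two Constraint Sets

*Algorithm 1 (Alternating Projection [1]):*

INPUT: A point $z_0\in V$.

PROCEDURE: For $j=1,2,\dots$,

1. Let $y_j$ be a point of $\mathscr Y_1$ nearest to $z_{j-1}$.
2. Let $z_j$ be a point of $\mathscr Y_2$ nearest to $y_j$.

*Theorem 2 (Convergence to a Nearest Pair):* Assume (H1) and (H2) with $m=2$. For Lebesgue-almost every $z_0\in V$, the following statements hold.

- Every iterate is uniquely determined.
- The iterates converge in norm to a pair $(\bar y,\bar z)\in\mathscr Y_1\times\mathscr Y_2$.
- The limit satisfies $\|\bar y-\bar z\|=\operatorname{dist}(\mathscr Y_1,\mathscr Y_2)$.

In particular, if the sets intersect, both sequences converge to one point of the intersection.

*Proof:* See Appendix III-A. ∎

### B. Several Constraint Sets

For general $m$, we measure the violation of the constraints by
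$$F(x)=\frac1{2m}\sum_{i=1}^m\operatorname{dist}(x,\mathscr Y_i)^2,\qquad F_\star=\min_{x\in V}F(x).$$
Thus $F_\star=0$ exactly when the sets have a common point. Let $G(x)$ be the average of $m$ points nearest to $x$, one from each set. Outside $\Omega$, ties may be broken arbitrarily. Iterating $G$ amounts to alternating projection between $\mathscr Y_1\times\dots\times\mathscr Y_m$ and the diagonal of $V^m$.

*Theorem 3 (Averaged Projection):* Assume (H1) and (H2), and fix $0<\theta<1$. For almost every $x_0\in V$, the sequence
$$x_{j+1}=(1-\theta)x_j+\theta\,G(x_j)$$
converges to a global minimizer of $F$.

*Proof:* See Appendix III-B. ∎

### C. A Polynomial Bound

*Algorithm 2 (Perturbed Averaged Projection):*

INPUT: A point $x$ with $\|x\|\le1$, and a number $\delta\in(0,1)$.

PROCEDURE: Put $J=\lceil\delta^{-2}\rceil$, and repeat the following round.

1. Draw $x_0$ uniformly from the ball of radius $\delta^{10}$ about $x$.
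2. Compute $x_{j+1}=G(x_j)$ for $j=0,\dots,J-1$.
3. If $F(x_J)<F(x)$, replace $x$ by $x_J$.

*Theorem 4 (Iteration Bound):* There is an absolute constant $C$ with the following property. Assume (H1), (H2) and $\operatorname{Tr}\sigma_i\le1$. Let $0<\varepsilon\le1/2$ and $\delta=(\varepsilon/\Lambda)^C$. From every starting point in the unit ball, Algorithm 2 reaches $F(x)\le F_\star+\varepsilon$ after at most $8(\Lambda/\varepsilon)^{12C}$ evaluations of $G$, in expectation.

*Proof:* See Appendix III-C. ∎

## IV. Applications

### A. Prescribed Frame Operator and Column Norms

Take $V=\mathbb F^{d\times N}$ with $N\ge d$. Let the $d\times d$ matrices act on the left, and let the diagonal $N\times N$ matrices act on the right. These actions commute. The marginals of $X$ are the frame operator $XX^*$ and the diagonal matrix of squared column norms.

*Corollary 5:* Let $S$ be a positive-definite $d\times d$ matrix, and let $c_1,\dots,c_N>0$. From almost every start, alternating projection between
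$$\{X:XX^*=S\}\qquad\text{and}\qquad\{X:\|x_n\|^2=c_n\text{ for each column }x_n\}$$
converges to a pair at minimal distance. It converges to a frame with frame operator $S$ and the given norms whenever one exists.

For $S=\alpha I$, this is the algorithm of [1, Sec. IV]. An experiment reported there reached an optimal frame for norms that no tight frame can have. The corollary shows that this happens for almost every start, whatever the norms.

Non-scalar $S$ arises in frame completion. To extend given vectors $X_0$ to an $\alpha$-tight frame, one takes $S=\alpha I-X_0X_0^*$. Alternating projection is used for this purpose in [25], and the corollary applies when $S$ is positive definite.

### B. Sums of Matrices with Prescribed Eigenvalues

Partition $X=[X_1\ \cdots\ X_k]$, where $X_l$ has $n_l\le d$ columns and $\sum_l n_l\ge d$. Let the second algebra have blocks of sizes $n_l$, acting by $X_l\mapsto X_lA_l^{\mathsf T}$. Its marginal has blocks $(X_l^*X_l)^{\mathsf T}$.

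*Corollary 6:* Let $S$ be positive definite, and let $B_l$ be a positive diagonal matrix of order $n_l$. Suppose that $S$ is a sum of $k$ positive semi-definite matrices over $\mathbb F$, where the non-zero eigenvalues of the $l$-th summand are the entries of $B_l$. From almost every start, alternating projection between
$$\{X:XX^*=S\}\qquad\text{and}\qquad\{X:X_l^*X_l=B_l\text{ for each }l\}$$
converges, and the matrices $X_lX_l^*$ converge to such a decomposition.

Horn's problem [26] concerns Hermitian matrices with prescribed eigenvalues and a prescribed sum. Adding multiples of the identity makes all the matrices positive definite. Hence the corollary covers every solvable instance, including those with repeated eigenvalues and those on the boundary of solvability. Scalar $S$ and $B_l$ give weighted tight fusion frames.

### C. Quantum Marginals

Take $V=\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_m}$, where no $n_i$ exceeds the product of the others. Let $\mathscr A_i$ be the full matrix algebra of the $i$-th factor. The marginals are the reduced density matrices. Given full-rank density matrices $\sigma_i$, the iteration in Theorem 3 converges from almost every start to a pure state with these marginals, whenever one exists.

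## V. Discussion

### A. The Hypotheses

The exceptional starting points cannot be eliminated. A union of tight frames for orthogonal subspaces is a fixed point in Corollary 5 with $S=\alpha I$, provided it has the prescribed norms and full rank [1, Prop. 7]. It need not be optimal.

Nor can (H1) be dropped. In $\mathbb R^{2\times4}$, the matrices with entries $\pm1$ form a marginal constraint set for the algebra of entrywise multiplications. This algebra does not commute with left multiplication. The set meets $\{X:XX^{\mathsf T}=4I\}$, but consider
$$W=\begin{bmatrix}1&1&1&1\\1&1&1&-1\end{bmatrix}.$$
Projection onto the tight frames multiplies the columns of $W$ by positive numbers. Therefore every start near $W$ returns to $W$ after one iteration, although $W$ is not tight. Finite alphabets, for which [1] reports that the method failed, thus lie outside the theorem for a concrete reason.

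### B. Limitations

We prove no iteration bound for the unperturbed algorithms. The exponent in Theorem 4 is far too large for practical use, and the bound counts exact projections. The results do not cover the equiangularity and peak-power constraints of [1], or its algorithm on Gram matrices. We do not claim that (H1) is necessary for global convergence.

## Appendix I: Second-Order Critical Points

Throughout the appendices, $O^*(t)$ denotes a quantity whose norm is at most $\Lambda^{c}t$ for an absolute constant $c$.

### A. Derivatives of the Objective

For positive-definite $T_i\in\mathscr A_i$, let $D=\frac1m\sum_iT_i-I$, regarded as an operator on $V$. By (4), every $x\in V$ satisfies
$$F(x)\ \ge\ \frac1{2m}\sum_i\operatorname{Tr}\bigl(\sigma_i-T_i^{-1}\sigma_i\bigr)-\frac12\langle x,Dx\rangle.\tag{5}$$
Equality holds when $x$ is regular and $T_i=T_i(x)$. For this choice, the right-hand side has a non-degenerate maximum in the variables $T_i$. Differentiating it, and using $T_i^{-1}\sigma_iT_i^{-1}=\rho_i$, gives
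$$\nabla F(x)=-Dx=x-G(x)$$
and
$$-\nabla^2F(x)[\zeta,\zeta]=\langle\zeta,D\zeta\rangle+\frac1m\sum_i\min_{\tau}\Bigl\{2\operatorname{Re}\langle\zeta,\tau x\rangle+\operatorname{Tr}\tau T_i^{-1}\tau\rho_i\Bigr\}.\tag{6}$$
The $i$-th minimum runs over Hermitian $\tau\in\mathscr A_i$.

Holding the nearest points of $x$ fixed shows that, for all $x,v\in V$,
$$F(x+v)\le F(x)-\operatorname{Re}\langle G(x)-x,v\rangle+\tfrac12\|v\|^2.\tag{7}$$
In particular, a minimizer of $F$ satisfies $x=G(x)$, so it lies in the unit ball.

Finally, $\frac12\|x\|^2-F(x)$ is convex, because it is an average of maxima of affine functions. On $\Omega$, its gradient is $G$.

*Lemma 7:* If $x$ is regular and $\|\nabla F(x)\|\le\Lambda^{-3}$, then $T_i(x)\preceq2mI$ and $\rho_i(x)\succeq\Lambda^{-5}I$ for each $i$.

*Proof:* Let $t$ be the largest eigenvalue of $T_i$, and let $E\in\mathscr A_i$ be its spectral projector. Then
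$$t\|Ex\|=\|ET_ix\|=(\operatorname{Tr}E\sigma_i)^{1/2}\ge\Lambda^{-1/2}.$$
By (H1), $E$ commutes with $D$. On the range of $E$, we have $D\succeq(t/m-1)I$. If $t>2m$, it follows that
$$\|Dx\|\ge\frac{t}{2m}\|Ex\|>\Lambda^{-3},$$
which is a contradiction. The second claim follows from $\rho_i=T_i^{-1}\sigma_iT_i^{-1}$. ∎

### B. Approximate Optimality

*Theorem 8:* There is an absolute constant $C_0$ with the following property. Assume (H1), (H2) and $\operatorname{Tr}\sigma_i\le1$. Let $0<\varepsilon\le1/2$ and $\delta=(\varepsilon/\Lambda)^{C_0}$. If $x$ is regular and
$$\|\nabla F(x)\|\le\delta,\qquad\nabla^2F(x)\succeq-\delta I,$$
then $F(x)\le F_\star+\varepsilon$. Consequently, at a regular critical point that is not a global minimizer, the Hessian has a negative eigenvalue.

The proof asks whether a certain family of vectors spans $V$. If it does, we turn (5) into a global lower bound. If it does not, a vector orthogonal to the family yields a direction of negative curvature.

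*Proof:* Write $T_i=T_i(x)$ and $\rho_i=\rho_i(x)$. Since $\|G(x)\|\le1$, we have $\|x\|\le2$. By Lemma 7 and (3), the matrices $T_i$, $\rho_i$ and their inverses are $O^*(1)$. Put $\gamma=\varepsilon/\Lambda^{C_1}$. We choose $C_1$ large first, and $C_0$ large afterward.

**Step 1: Commuting approximations.** For $A\in\mathscr A_i$, hypothesis (H1) gives
$$\frac1m\operatorname{Tr}A[\rho_i,T_i]=\langle x,[D,A]x\rangle .$$
The right-hand side has modulus at most $4\delta\|A\|$. Hence $\|[\rho_i,T_i]\|_{\rm F}\le4m\delta$.

Divide the eigenvalues of $T_i$ into clusters by cutting at every gap larger than $\sqrt\delta$. Form $\tilde T_i$ by replacing each eigenvalue with the least one in its cluster. Form $\tilde\rho_i$ by deleting the entries of $\rho_i$, in an eigenbasis of $T_i$, that join different clusters. The matrices $\tilde T_i$ and $\tilde\rho_i$ lie in $\mathscr A_i$ and commute. They obey the same spectral bounds as $T_i$ and $\rho_i$, and they differ from them by $O^*(\sqrt\delta)$.

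In each block, choose an orthonormal basis $e_1,e_2,\dots$ in which
$$\tilde T_i=\operatorname{diag}(t_a),\qquad\tilde\rho_i=\operatorname{diag}(r_a),\qquad t_1\le t_2\le\cdots.$$
Put $s_a=t_a^2r_a$, $\tilde\sigma_i=\operatorname{diag}(s_a)$ and $\tilde D=\frac1m\sum_i\tilde T_i-I$. Then
$$\sigma_i-\tilde\sigma_i=O^*(\sqrt\delta),\qquad\tilde Dx=O^*(\sqrt\delta).\tag{8}$$

**Step 2: The spanning condition.** Let $\alpha=(i,a,b)$ index the matrix units $E_\alpha=e_ae_b^*\in\mathscr A_i$, where $a$ and $b$ belong to the same block. By (H1),
$$[\tilde D,E_\alpha]=d_\alpha E_\alpha,\qquad d_\alpha=(t_a-t_b)/m .\tag{9}$$
Call $\alpha$ *rising* if $t_a>t_b$. A rising index is *free* if $s_a\le s_b+\gamma$, and *costly* otherwise.

Let $V_0$ be the sum of the eigenspaces of $\tilde D$ with eigenvalue at most $\gamma$. By (9), every non-rising $E_\alpha$ maps $V_0$ into itself. Let $\bar x$ be the orthogonal projection of $x$ onto $V_0$. By (8),
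$$x-\bar x=O^*(\sqrt\delta/\gamma).\tag{10}$$
We will show that
$$V_0+\operatorname{span}_{\mathbb F}\{E_\alpha\bar x:\alpha\text{ free}\}=V.\tag{11}$$

**Step 3: Proof of (11).** Suppose that a unit vector $\xi$ is orthogonal to the left-hand side. Then $\langle\xi,\tilde D\xi\rangle\ge\gamma$. Set $z_\alpha=\langle E_\alpha x,\xi\rangle$. Since $\xi$ is orthogonal to $E_\alpha\bar x$ for every free or non-rising index, (10) gives
$$z_\alpha=O^*(\sqrt\delta/\gamma)\quad\text{unless }\alpha\text{ is costly}.\tag{12}$$

For costly $\alpha$, define
$$\eta_\alpha=\frac{s_a-s_b}{t_at_b},\qquad\Delta_\alpha=r_b-r_a,\qquad w_\alpha=\frac{z_\alpha}{\eta_\alpha}.$$
Then $\eta_\alpha\ge\gamma/(2m)^2$. Direct expansion gives
$$(t_a-t_b)\Bigl(\frac{r_a}{t_b}+\frac{r_b}{t_a}\Bigr)=\eta_\alpha+\Delta_\alpha.\tag{13}$$
For the rest of this step, sums over $\alpha$ run over the costly indices. Put
$$K=\sum_\alpha\bigl(w_\alpha E_\alpha-\bar w_\alpha E_\alpha^*\bigr),\qquad\zeta=\xi+Kx .$$
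Write $K=\sum_iK_i$, where $K_i\in\mathscr A_i$ collects the terms with first index $i$. Both $K$ and $\zeta$ are $O^*(1/\gamma)$. When $\mathbb F=\mathbb R$, all of these objects are real.

We evaluate (6) at $\zeta$, writing $\approx$ for equality up to $O^*(\sqrt\delta/\gamma^2)$. By (9),
$$[\tilde D,K]=\sum_\alpha d_\alpha(w_\alpha E_\alpha+\bar w_\alpha E_\alpha^*).$$
The units $E_\alpha^*$ in this sum are non-rising. Thus (8) and (12) yield
$$2\operatorname{Re}\langle\tilde DKx,\xi\rangle\approx2\sum_\alpha d_\alpha\eta_\alpha|w_\alpha|^2 .$$
Next, (8) and (H1) yield
$$\langle Kx,\tilde DKx\rangle\approx\tfrac12\langle x,[[\tilde D,K],K]x\rangle\approx\frac1{2m}\sum_i\operatorname{Tr}\tilde\rho_i[[\tilde T_i,K_i],K_i]=\sum_\alpha d_\alpha\Delta_\alpha|w_\alpha|^2 .$$
Therefore the first term of (6) is
$$\langle\zeta,D\zeta\rangle\approx\langle\xi,\tilde D\xi\rangle+\sum_\alpha d_\alpha(2\eta_\alpha+\Delta_\alpha)|w_\alpha|^2 .\tag{14}$$

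For the other terms, write $2\operatorname{Re}\langle\zeta,\tau x\rangle=\operatorname{Tr}\tau R_i$. By (H1), the Hermitian matrix $R_i\in\mathscr A_i$ has entries
$$(R_i)_{ab}=z_{(i,a,b)}+\overline{z_{(i,b,a)}}+[K_i,\rho_i]_{ab}.$$
Up to $O^*(\sqrt\delta/\gamma)$, this entry equals $(\eta_\alpha+\Delta_\alpha)w_\alpha$ at a costly position $\alpha$. To the same accuracy, it equals the conjugate at the transposed position and vanishes elsewhere.

The quadratic form $\operatorname{Tr}\tau T_i^{-1}\tau\rho_i$ differs by $O^*(\sqrt\delta)\|\tau\|_{\rm F}^2$ from $\sum_{a,b}|\tau_{ab}|^2r_a/t_b$. Both forms are at least $\Lambda^{-c}\|\tau\|_{\rm F}^2$, and $R_i=O^*(1/\gamma)$. So replacing the first form by the second changes the minimum in (6) by $O^*(\sqrt\delta/\gamma^2)$.

The minimization now separates. Each pair $a>b$ contributes
$$-\frac{|(R_i)_{ab}|^2}{r_a/t_b+r_b/t_a},$$
and the diagonal contributes only to the error. By (13), the second term of (6) is
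$$\frac1m\sum_i\min_\tau\{\cdots\}\approx-\sum_\alpha d_\alpha(\eta_\alpha+\Delta_\alpha)|w_\alpha|^2.$$
When we add (14), the terms involving $\Delta_\alpha$ cancel:
$$-\nabla^2F(x)[\zeta,\zeta]\approx\langle\xi,\tilde D\xi\rangle+\sum_\alpha d_\alpha\eta_\alpha|w_\alpha|^2\ \ge\ \gamma .$$
By hypothesis, the left-hand side is at most $\delta\|\zeta\|^2=O^*(\delta/\gamma^2)$. Hence $\gamma^3=O^*(\sqrt\delta)$, which is false when $C_0$ is large. This proves (11).

**Step 4: The global bound.** If $\mathbb F=\mathbb R$, complexify $V$ and the algebras. Condition (11) persists. The constraint sets can only grow, so a lower bound for the complex objective also bounds the real one. We may therefore take $\mathbb F=\mathbb C$.

Consider the polynomial map
$$(U_1,\dots,U_m,v)\longmapsto U_1\cdots U_mv ,$$
where $v\in V_0$ and $U_i-I$ ranges over the span of the free units of $\mathscr A_i$. By (11), its derivative at $(I,\dots,I,\bar x)$ is surjective. The image is thus Zariski dense. It is also constructible, so it contains a non-empty Zariski-open set and is dense in norm.

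Let $x'=U_1\cdots U_mv$ lie in the image, with $\|x'\|\le2$. Each $U_i$ is lower triangular with unit diagonal, so it is invertible. Factor it blockwise as $U_i=Q_iB_i$, with $Q_i$ unitary and $B_i$ upper triangular. The matrix $B_i$ is a combination of non-rising units, so it preserves $V_0$. By (H1), it follows that $x'\in Q_1\cdots Q_mV_0$.

Set $T_i'=Q_i\tilde T_iQ_i^*$, and form $D'$ from these matrices. Then $D'$ is the conjugate of $\tilde D$ by $Q_1\cdots Q_m$. Consequently,
$$\langle x',D'x'\rangle\le\gamma\|x'\|^2\le4\gamma.\tag{15}$$

Now work in one block of $\mathscr A_i$. Let $\Pi_k$ project onto the span of $e_1,\dots,e_k$. Then $Q_i\Pi_kQ_i^*$ projects onto the span of $U_ie_1,\dots,U_ie_k$. By the definition of a free index,
$$U_ie_b\in\operatorname{span}\{e_a:s_a\le s_b+\gamma\}.$$
Orthonormalize these $k$ vectors in order of increasing $s_b$. The vector produced from $U_ie_b$ remains in the displayed span, so its Rayleigh quotient for $\tilde\sigma_i$ is at most $s_b+\gamma$. Therefore
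$$\operatorname{Tr}Q_i\Pi_kQ_i^*\tilde\sigma_i\le\operatorname{Tr}\Pi_k(\tilde\sigma_i+\gamma I).$$
On this block, $\tilde T_i^{-1}$ is a non-negative combination of the $\Pi_k$. Sum over $k$ and over the blocks, and apply (8), to obtain
$$\operatorname{Tr}(T_i')^{-1}\sigma_i\le\operatorname{Tr}T_i^{-1}\sigma_i+O^*(\gamma+\sqrt\delta).\tag{16}$$

Apply (5) to $x'$ with the matrices $T_i'$, and compare it with the equality case at $x$. By (15), (16) and $|\langle x,Dx\rangle|\le2\delta$,
$$F(x')\ge F(x)-O^*(\gamma+\sqrt\delta).$$
By density and continuity, this bound holds on the unit ball, which contains a minimizer. The error is at most $\varepsilon$ when $C_1$ and $C_0$ are large.

For the last claim of the theorem, let $\varepsilon\to0$. ∎

## Appendix II: Unstable Fixed Points of Analytic Maps

A fixed point of a smooth map is *unstable* if the derivative there has an eigenvalue of modulus greater than one.

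*Theorem 9:* Let $M$ be a connected, second-countable, real-analytic manifold, and let $\Phi:M\to M$ be real analytic. The points whose orbits converge to an unstable fixed point form a null set.

*Proof:* We first study the ranks of the iterates. Let $r_k$ be the maximum rank of $d\Phi^k$ on $M$. This sequence does not increase, so it equals some $r$ for all $k\ge k_0$. Since $M$ is connected and $\Phi$ is analytic, almost every $x$ satisfies $\operatorname{rank}d\Phi^k(x)=r_k$ for all $k$. Call such a point *generic*. For generic $x$ and every $j\ge0$,
$$\operatorname{range}d\Phi^{j+k_0}(x)=\operatorname{range}d\Phi^{k_0}(\Phi^j(x)).\tag{17}$$
Indeed, the chain rule puts the first space inside the second. The first has dimension $r$, and the second has dimension at most $r$.

Next, work in a chart centered at an unstable fixed point, and let $L$ be the derivative there. Decompose vectors as $(u,s)$, according to whether the eigenvalues of $L$ have modulus greater than one or at most one. For suitable norms and numbers $\lambda>\mu>1$,
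$$\|Lu\|\ge\lambda\|u\|,\qquad\|Ls\|\le\mu\|s\|.$$
Let $\mathscr K=\{(u,s):\|s\|<\|u\|\}$, a non-empty open cone. Choose a closed ball $\mathscr U$ on which $\Phi-L$ has Lipschitz constant $\eta<(\lambda-\mu)/2$ in the norm $\max\{\|u\|,\|s\|\}$.

If $y,y'\in\mathscr U$ and $y-y'\in\mathscr K$, then $\Phi(y)-\Phi(y')\in\mathscr K$. Moreover, the $u$-component grows by a factor of at least $\lambda-\eta>1$. Likewise, $d\Phi(y)$ maps $\mathscr K$ into itself for each $y\in\mathscr U$.

Let $\Gamma$ be the closed set of points whose entire orbits lie in $\mathscr U$. Since $\mathscr U$ is bounded,
$$y-y'\notin\mathscr K\qquad\text{for all }y,y'\in\Gamma.\tag{18}$$

We claim that each $\Phi^{-j}(\Gamma)$ is null. Otherwise it contains a generic Lebesgue density point $x$. The orbit of $\Phi^j(x)$ stays in $\mathscr U$, so the right-hand side of (17) meets $\mathscr K$. Hence $d\Phi^{j+k_0}(x)v\in\mathscr K$ for some direction $v$. It follows that
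$$\Phi^{j+k_0}(x')-\Phi^{j+k_0}(x)\in\mathscr K$$
for all $x'\ne x$ near $x$ in a sufficiently narrow cone about $v$. By density, one such $x'$ belongs to $\Phi^{-j}(\Gamma)$. Since $\Phi(\Gamma)\subset\Gamma$, this contradicts (18).

The interiors of countably many balls $\mathscr U$ cover all unstable fixed points. An orbit that converges to one of these points eventually enters the corresponding set $\Gamma$. The theorem follows. ∎

## Appendix III: Convergence Proofs

We use a standard consequence of the Łojasiewicz inequality. It is a special case of [27, Thm. 2.9].

*Theorem 10:* Let $f$ be analytic on an analytic submanifold $M$ of a Euclidean space. Let $\{p_j\}$ lie in a compact subset of $M$. Suppose that there are constants $c_1,c_2>0$ for which
$$f(p_j)-f(p_{j+1})\ge c_1\|p_{j+1}-p_j\|^2,\qquad\|\operatorname{grad}f(p_{j+1})\|\le c_2\|p_{j+1}-p_j\|.$$
Then $\{p_j\}$ converges.

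### A. Proof of Theorem 2

**Regularity.** Let $T\in\mathscr A_1$ satisfy $T\succeq tI$ with $t>0$. For positive semi-definite $A\in\mathscr A_2$, hypothesis (H1) gives $\langle Tx,ATx\rangle\ge t^2\langle x,Ax\rangle$. That is,
$$\rho_2(Tx)\succeq t^2\rho_2(x).\tag{19}$$
The same holds with the indices exchanged. So for $x\in\Omega$, the whole segment from $x$ to $P_i(x)$ lies in $\Omega$. Hence $\Phi=P_2\circ P_1$ is an analytic self-map of each connected component of $\Omega$.

Fix $z_0\in\Omega$. All iterates are regular, so they are unique. By (3) and (19), the iterates with $j\ge2$ lie in the compact subset of $\Omega$ where $\|x\|\le1$ and $\rho_1,\rho_2\succeq\Lambda^{-2}I$. This extends the argument of [1, Prop. 23].

**Convergence.** Let $f(y,z)=\frac12\|y-z\|^2$ on $\mathscr Y_1\times\mathscr Y_2$, and let $p_j=(y_j,z_j)$. The matrices $T_i$ are bounded along the iterates. Two applications of (2) therefore give the first condition of Theorem 10.

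At $p_{j+1}$, the gradient of $f$ in $z$ vanishes. The gradient in $y$ has norm at most $\|z_{j+1}-z_j\|$, because $y_{j+1}-z_j$ is normal to $\mathscr Y_1$. This is the second condition. So the iterates converge to regular points $\bar y=P_1(\bar z)$ and $\bar z=P_2(\bar y)$.

**Instability of a non-optimal limit.** Suppose that $\|\bar y-\bar z\|>\operatorname{dist}(\mathscr Y_1,\mathscr Y_2)$. The midpoint $x=(\bar y+\bar z)/2$ is regular, and its nearest points in the two sets are $\bar y$ and $\bar z$. Thus $\nabla F(x)=0$, while
$$F(x)=\tfrac18\|\bar y-\bar z\|^2>\tfrac18\operatorname{dist}(\mathscr Y_1,\mathscr Y_2)^2=F_\star .$$
Theorem 8 supplies $\zeta$ with $\nabla^2F(x)[\zeta,\zeta]<0$. By the triangle inequality,
$$f\bigl(P_1(x+t\zeta),P_2(x+t\zeta)\bigr)\le4F(x+t\zeta),$$
with equality at $t=0$. Hence the Hessian of $f$ at its critical point $(\bar y,\bar z)$ is not positive semi-definite. Write this Hessian as
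$$\begin{bmatrix}H_1&B\\B^{\mathsf T}&H_2\end{bmatrix}.$$
By (2), both $H_1$ and $H_2$ are positive definite. So the Schur complement $H_2-B^{\mathsf T}H_1^{-1}B$ has a negative eigenvalue. Equivalently, $H_2^{-1}B^{\mathsf T}H_1^{-1}B$ has an eigenvalue greater than one.

Differentiate the first-order conditions for the two projections. The restrictions $P_1|_{\mathscr Y_2}$ and $P_2|_{\mathscr Y_1}$ have derivatives $-H_1^{-1}B$ and $-H_2^{-1}B^{\mathsf T}$. Their composition is the restriction of $d\Phi(\bar z)$ to the tangent space of $\mathscr Y_2$. Therefore $\bar z$ is an unstable fixed point of $\Phi$.

Theorem 9, applied to each component of $\Omega$, shows that this outcome occurs only for a null set of starting points. ∎

### B. Proof of Theorem 3

Let $\Phi=(1-\theta)I+\theta G$ on $\Omega$. Since $G$ is the gradient of a convex function,
$$\|\Phi(x)-\Phi(x')\|\ge(1-\theta)\|x-x'\|.$$
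Thus $\Phi$ has a Lipschitz inverse on its image, and preimages of null sets are null. In particular, almost every orbit stays in $\Omega$.

Such an orbit is bounded, because $G$ takes values in the unit ball. By (7),
$$F(x_j)-F(x_{j+1})\ge\tfrac12\|x_{j+1}-x_j\|^2 .$$
Therefore $\nabla F(x_j)=(x_j-x_{j+1})/\theta$ tends to zero. By Lemma 7, a tail of the orbit lies in a compact subset of $\Omega$, where $\nabla F$ is Lipschitz. Both conditions of Theorem 10 hold, so the orbit converges to a regular critical point.

If this point is not a global minimizer, Theorem 8 shows that $d\Phi=I-\theta\nabla^2F$ has an eigenvalue greater than one there. Construct $\mathscr U$ and $\Gamma$ as in Appendix II; that construction is local. By (18), the set $\Gamma$ has no density point, so it is null. All of its iterated preimages are then null. The countable covering argument of Appendix II completes the proof. ∎

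### C. Proof of Theorem 4

Consider a round that begins at $x$, where $\|x\|\le1$ and $F(x)>F_\star+\varepsilon$. Call a point $x_0$ of the sampling ball *slow* if a run from it satisfies
$$F(x_0)-F(x_J)\le4\delta^{10}.$$
The function $F$ is 3-Lipschitz on the ball of radius two. So a point that is not slow gives $F(x_J)<F(x)-\delta^{10}$. We will show that the slow points have probability at most $1/2$.

By (7), a slow run satisfies
$$\sum_{j<J}\|x_{j+1}-x_j\|^2\le8\delta^{10}.$$
Since $J\le2\delta^{-2}$, the Cauchy–Schwarz inequality confines the run to the ball $\mathscr B$ of radius $5\delta^4$ about $x$.

We may assume that some slow point $p$ is regular, for otherwise the slow points form a null set. Then $\|\nabla F(p)\|\le3\delta^5$ and $F(p)>F_\star+\varepsilon/2$. For large $C$, Theorem 8 with accuracy $\varepsilon/2$ shows that
$$H=dG(p)=I-\nabla^2F(p)$$
has largest eigenvalue $\lambda>1+\delta$. Let $e$ be a corresponding unit eigenvector. Since $H$ is the Hessian of a convex function, $\|H\|=\lambda$.

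By Lemma 7, all marginals on $\mathscr B$ are at least $\frac12\Lambda^{-5}I$. Formula (1) then involves only products, inverses and square roots of matrices with spectra in $[\Lambda^{-c},\Lambda^c]$. So the second derivative of $G$ on $\mathscr B$ is $O^*(1)$. For large $C$, it follows that $\|dG-H\|\le\delta^3$ throughout $\mathscr B$.

Suppose that two slow points differ by $te$, where $t$ is real. The differences $v_j$ between their runs satisfy
$$\|v_{j+1}-Hv_j\|\le\delta^3\|v_j\|.$$
Induction gives
$$\|v_J-\lambda^Jte\|\le\bigl((\lambda+\delta^3)^J-\lambda^J\bigr)|t|\le\tfrac12\lambda^J|t|.$$
Both runs end in $\mathscr B$, so $\|v_J\|\le10\delta^4$. Hence
$$|t|\le20\delta^4(1+\delta)^{-J}\le2^{-1/\delta}.$$

Thus the slow points meet each real line parallel to $e$ in a set of diameter at most $2^{-1/\delta}$. The real dimension of $V$ is at most $2\Lambda$. By Fubini's theorem, the probability of a slow point is at most
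$$2\Lambda\,\delta^{-10}\,2^{-1/\delta},$$
which is at most $1/2$ when $C$ is large.

Until the target is reached, each round therefore lowers $F$ by at least $\delta^{10}$ with conditional probability at least $1/2$. No round raises $F$. The current point stays in the unit ball, where $0\le F\le2$. So the expected number of rounds is at most $4\delta^{-10}$, and the expected number of evaluations of $G$ is at most $8\delta^{-12}$. ∎
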